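# Optimal Static Upper and Lower Bounds for Probabilistic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation bounds the probability of a #P-hard query with a fixed relational plan, but its error can grow with the database. We show that fixed plans can be made arbitrarily accurate. For every existential query and every $\varepsilon>0$ there are two plans, chosen without looking at the data, that enclose the query probability within a factor $1+\varepsilon$ on every tuple-independent database. Their intermediate tables have $O(\log(1/\varepsilon))$ columns. We also prove a dichotomy that needs no complexity assumption: every union of conjunctive queries either has an exact plan or requires $\Omega(\log(1/\varepsilon))$ columns, even for additive error $\varepsilon$.

**Highlights.** • Pruning before dissociating gives a constant approximation ratio at linear cost in the lineage. • Fixed plans reach every ratio $1+\varepsilon$, also with self-joins and negated atoms. • Their width is optimal for every union of conjunctive queries that has no exact plan.

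## 1. Introduction

Many methods approximate the probability of a hard query. Gatterbauer and Suciu [1, 2] use *dissociation*, i.e. they replace occurrences of a tuple by independent copies. This gives bounds that a database engine computes with a fixed plan, but with no constant approximation ratio. Van den Heuvel et al. [3] tighten these bounds by *scaling* and Shannon expansion on the given instance. Karp, Luby and Madras [4] guarantee relative error by *sampling*. Deterministic DNF counting [5, 6] and *approximate lineage* [7] also work on the grounded expression and select individual variables or terms. Mousset et al. [8] give explicit *cumulant bounds*, which are accurate under sparsity conditions. For exact inference, Dalvi and Suciu [9] prove that each union of conjunctive queries is either computable by *lifted inference* rules or #P-hard.

We ask how accurate a fixed plan can be, and answer this for every union of conjunctive queries (see Fig. 1). Every ratio above 1 is achievable on all databases at once. If no exact plan exists, then the optimal number of columns for ratio $1+\varepsilon$ is $\Theta(\log(1/\varepsilon))$. The proof also shows, unconditionally, that the lifted inference rules find an exact plan whenever one exists.

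Several ingredients are borrowed. Our pruning is a parallel form of sunflower plucking [6, 10]. Its analysis uses a maximal subfamily of bounded degrees, as in [11, Prop. 1.1]. Low-degree approximation of DNFs by least squares appears in [12], and the passage to arbitrary product measures follows [13]. The dichotomy follows the recursion of [9] and uses a determinant lemma from [9, 14] and the construction of Cai, Fürer and Immerman [15]. That construction has also given lower bounds for derandomizing logics [16] and for symmetric circuits [17].

Sect. 2 fixes notation and Sect. 3 defines plans. Sect. 4 states the theorems, Sect. 5 proves the underlying bounds for Boolean expressions, and Sect. 6 gives examples. The appendices complete the proofs.

## 2. Notational and Mathematical Background

A *database* $D$ consists of a finite domain and a probability for each tuple over that domain. A random *world* contains each tuple independently, and $\mathbf P_D[Q]$ is the probability that it satisfies $Q$. Queries are Boolean and have no constants. An *existential query* has the form $\exists\mathbf x\,(\gamma_1\vee\dots\vee\gamma_m)$, where each $\gamma_i$ is a conjunction of equalities, disequalities and at most $k\ge1$ possibly negated relational atoms. A *union of conjunctive queries* (UCQ) uses only positive relational atoms.

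A *term* $T$ is a consistent set of literals, and $p(T)$ is its probability. A *$k$-DNF* is a set of terms of size at most $k$, read as their disjunction. After substituting the tuples of probability 0 or 1, an existential query becomes a $k$-DNF over the remaining, *uncertain* tuples. This is its *lineage*.

For independent variables $x_v$ with probabilities $0<p_v<1$, put
$$\chi_v=\frac{x_v-p_v}{\sqrt{p_v(1-p_v)}},\qquad \chi_S=\prod_{v\in S}\chi_v .$$
The $\chi_S$ form an orthonormal basis for $\langle f,g\rangle=\mathbf E[fg]$. We write $\hat f(S)=\langle f,\chi_S\rangle$ and split $f=f^{\le d}+f^{>d}$ according to $|S|$. The function $f|_T$ is obtained by making the literals of $T$ true.

We use three known results.

**Suen's inequality** [18, Th. 3]. Consider a family of terms, and call two of them adjacent if they share a variable. Let $\mu$ be the sum of their probabilities, $\Delta$ the sum of $\mathbf P[T\wedge T']$ over unordered adjacent pairs, and $\delta_*$ the largest total probability of the neighbors of a term. Then
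$$\mathbf P[\text{no term is true}]\le\exp\Big(-\min\Big\{\frac{\mu^2}{8\Delta},\frac{\mu}{6\delta_*},\frac\mu2\Big\}\Big).\tag{1}$$

**Fourier concentration** [19, 20]. There is an absolute constant $c$ such that, when all $p_v=1/2$, the indicator $f$ of any $k$-DNF satisfies
$$\|f^{>t}\|^2\le2\cdot2^{-t/(ck)}\qquad(t\ge0).\tag{2}$$

**Expanders** [21]. There is $h>0$ such that, for every large even $n$, some cubic graph on $n$ vertices has at least $h|X|$ edges leaving each vertex set $X$ with $|X|\le n/2$.

## 3. Static Plans and Tight Bounds

A plan builds tables of numbers by joins, arithmetic and grouping. It is static, in that the same expression is evaluated on every database.

**Definition 3.1** (Plan). *Plans are the real-valued expressions generated by:*

1. *tuple probabilities $p_R(\mathbf x)$, equality indicators $[x=y]$, and rational constants;*
2. *the pointwise operations $+,-,\times,/$, roots of absolute values, and comparisons $[e>e']$, where division by zero gives zero;*
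3. *renaming of variables, and the aggregates $\sum_xe$ and $\prod_xe$ over a free variable $x$.*

*The* width *is the largest number of free variables in a subexpression. The* size *is the number of distinct subexpressions.*

The safe plans and dissociation plans of [2] are plans in this sense. Like them, our plans have no access to random bits or to an order on the domain.

**Example 3.2** (Dissociation). *Let $Q_0=\exists x,y\,R(x)S(x,y)T(y)$. Its two minimal dissociations are computed by*
$$1-\prod_x\Big(1-p_R(x)\Big(1-\prod_y\big(1-p_S(x,y)p_T(y)\big)\Big)\Big)$$
*and its mirror image. Consider a database with lineage*
$$r_0(t_1\vee\dots\vee t_n)\ \vee\ t_0(r_1\vee\dots\vee r_n),$$
*where $r_0,t_0$ have probability $n^{-2}$ and the other variables have probability $1/2$. The true probability is at most $2n^{-2}$. Each plan makes $n$ independent copies of $r_0$ or of $t_0$, and so returns at least $1-(1-\frac1{2n^2})^n\ge\frac1{4n}$. Both bounds are too large by a factor of at least $n/8$.*

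**Definition 3.3** (Tight static bounds). *Two plans $e^l,e^u$ without free variables are* $\rho$-tight bounds *for $Q$ iff*
$$\forall D:\qquad e^l(D)\le\mathbf P_D[Q]\le e^u(D)\le\rho\,e^l(D).$$

## 4. Tight Static Bounds for Probabilistic Queries

We prove three theorems.

**Theorem 4.1** (Pruned Dissociation). *Every UCQ with at most $k$ atoms per conjunctive query has $2^{O(k^2)}$-tight bounds. They are computed from the lineage $\phi$ by $k$ rounds of grouping, followed by a full dissociation. For a fixed query, only $O(|\phi|)$ rows need to be stored.*

**Theorem 4.2** (Approximation Scheme). *For every existential query $Q$ and $0<\varepsilon\le1/2$, there are $(1+\varepsilon)$-tight bounds of width $O(\log(1/\varepsilon))$ and size $(1/\varepsilon)^{O(1)}$. The implied constants depend only on $Q$.*

**Theorem 4.3** (Dichotomy). *For every UCQ $Q$, exactly one of the following holds.*

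*(a) Some plan computes $\mathbf P_D[Q]$ exactly on all databases.*

*(b) The least width of $(1+\varepsilon)$-tight bounds is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*The lower bound in (b) already holds for additive error $\varepsilon$. It remains valid for plans of any size that use arbitrary pointwise functions and arbitrary aggregates of multisets, even if a different plan is chosen for each domain size.*

| Guarantee | Case (a) | Case (b) |
|---|---|---|
| Ratio $2^{O(k^2)}$ | $O(1)$ | $O(1)$ |
| Ratio $1+\varepsilon$, or additive error $\varepsilon$ | $O(1)$ | $\Theta(\log(1/\varepsilon))$ |
| Exact | $O(1)$ | impossible |

Figure 1: Optimal plan width for a fixed UCQ.

The recursion that yields the plans in case (a) is a polynomial-time algorithm. Hence, unless $\mathrm{FP}=\#\mathrm P$, all unsafe queries of [9] fall under case (b). A table of width $w$ can have $n^w$ rows on a domain of size $n$. Theorem 4.2 therefore concerns what fixed plans can guarantee, and we do not claim that its plans are faster than sampling.

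## 5. Bounds for DNF Expressions

We first prune a $k$-DNF until its expected number of true terms is comparable to its probability. We then approximate that probability by a least-squares problem of low degree. Neither step chooses among variables, so plans can carry out both.

The *load* of a term $A$ in a $k$-DNF $\phi$ is
$$\ell_\phi(A)=\sum_{T\in\phi,\ T\supseteq A}p(T\setminus A).$$
Fix an integer $\Lambda\ge2$. Call $\phi$ *light* if $\ell_\phi(A)\le\Lambda^{k-|A|}$ for all $A$, including $A=\emptyset$. Let $N_\phi$ be the number of true terms, and put
$$K=(1+\Lambda)^k,\qquad\eta=\exp(-\Lambda/2^{k+3}),\qquad\theta=k2^{k+1}\eta K.$$

**Lemma 5.1** (Loads). *(a) If $\phi$ is light, then $\mathbf E[N_\phi]\le K\,\mathbf P[\phi]$.*

*(b) Suppose that $|A|<k$, that $\ell_\phi(A)\ge\frac12\Lambda^{k-|A|}$, and that $\ell_\phi(A')\le\Lambda^{k-|A'|}$ for all $A'\supsetneq A$. Then $\mathbf P[\neg\phi\mid A]\le\eta$.*

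*Proof.* (a) Grouping consistent pairs of terms by their intersection gives
$$\mathbf E[N_\phi^2]\le\sum_{T\in\phi}p(T)\sum_{A\subseteq T}\ell_\phi(A)\le K\,\mathbf E[N_\phi].$$
The claim follows from the Cauchy–Schwarz inequality $\mathbf E[N_\phi]^2\le\mathbf P[\phi]\,\mathbf E[N_\phi^2]$.

(b) We may assume $A\notin\phi$. Apply (1) to the terms $T\setminus A$ with $A\subseteq T\in\phi$. In this family, every nonempty term has load at most $b=\Lambda^{k-|A|-1}\ge1$, and $\mu\ge\Lambda b/2$. Grouping as in (a) gives $\Delta\le2^{k-1}b\mu$. The terms that contain a given variable $x_v$ have total probability at most $p_vb+(1-p_v)b=b$, so $\delta_*\le kb$. Since $6k\le2^{k+2}$, the minimum in (1) is at least $\mu/(2^{k+2}b)\ge\Lambda/2^{k+3}$. □

The next lemma turns conditional errors into a relative error, however many terms there are.

**Lemma 5.2** (Relative Union Bound). *Let $\psi$ be a $k$-DNF and $E$ an event with $\mathbf P[E\mid T]\le\eta$ for all $T\in\psi$. Then $\mathbf P[E\wedge\psi]\le2^{k+1}\eta K\,\mathbf P[\psi]$.*

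*Proof.* Let $\psi'$ be a maximal light subset of $\psi$, and let $\mu=\mathbf E[N_{\psi'}]$. Then $\mathbf P[E\wedge\psi']\le\eta\mu$, and $\mu\le K\,\mathbf P[\psi]$ by Lemma 5.1(a).

Adding any $T\in\psi\setminus\psi'$ would violate the load bound at some $A\subseteq T$. Terms of size $k$ always have load at most 1, so $|A|<k$. Moreover,
$$\ell_{\psi'}(A)>\Lambda^{k-|A|}-1\ge\tfrac12\Lambda^{k-|A|}\ge1.$$
The set $\mathcal A$ of all these $A$ therefore satisfies
$$\sum_{A\in\mathcal A}p(A)\le\sum_{A\in\mathcal A}p(A)\ell_{\psi'}(A)\le2^k\mu.$$
If $\psi\wedge\neg\psi'$ holds, then some $A\in\mathcal A$ is true. By Lemma 5.1(b), $\mathbf P[\psi\wedge\neg\psi']\le2^k\eta\mu$. Adding the two estimates proves the claim. □

To *prune* $\phi$, set $\phi_k=\phi$ and do the following for $j=k-1,\dots,0$. Call a term $A$ of size $j$ *heavy* if $\ell_{\phi_{j+1}}(A)>\Lambda^{k-j}$. Obtain $\phi_j$ from $\phi_{j+1}$ by deleting every term that contains a heavy term, and then adding all heavy terms. Write $\phi^*=\phi_0$.

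**Proposition 5.3** (Pruning). *The expression $\phi^*$ is light, and*
$$(1-\theta)\,\mathbf P[\phi^*]\le\mathbf P[\phi]\le\mathbf P[\phi^*].$$

*Proof.* We claim that $\phi_j$ satisfies the load bound at all terms of size at least $j$. This is clear for $j=k$. In round $j$, a heavy term ends with load 1, and no other term of size at least $j$ gains load. The claim follows, so $\phi^*$ is light.

Let $\psi_j$ be the set of heavy terms in round $j$. Then $\phi_j\equiv\phi_{j+1}\vee\psi_j$, which gives the upper bound. By the claim and Lemma 5.1(b), $\mathbf P[\neg\phi_{j+1}\mid A]\le\eta$ for each $A\in\psi_j$. Lemma 5.2 now gives
$$\mathbf P[\phi_j]-\mathbf P[\phi_{j+1}]=\mathbf P[\neg\phi_{j+1}\wedge\psi_j]\le2^{k+1}\eta K\,\mathbf P[\phi^*].$$
Summing over the $k$ rounds gives the lower bound. □

**Lemma 5.4** (Fourier Tail). *For arbitrary probabilities $p_v\in(0,1)$, the indicator $f$ of a $k$-DNF satisfies $\|f^{>d}\|^2\le\tau(d):=4\cdot2^{-d/(2ck)}$.*

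*Proof.* Draw independent assignments $\mathbf x,\mathbf x'$. Let a uniform sign $\sigma_v$ select $x_v$ or $x'_v$, and let $F(\sigma)$ be the value of $f$ on the selected assignment. For fixed $\mathbf x,\mathbf x'$, the function $F$ is a $k$-DNF in $\sigma$.

The selected value of $\chi_v$ is $a_v+\sigma_vb_v$, where $a_v,b_v=\frac12(\chi_v(\mathbf x)\pm\chi_v(\mathbf x'))$ have mean 0 and variance $1/2$. Hence
$$\hat F(J)=\prod_{v\in J}b_v\sum_{S\supseteq J}\hat f(S)\prod_{v\in S\setminus J}a_v,\qquad\mathbf E[\hat F(J)^2]=\sum_{S\supseteq J}2^{-|S|}\hat f(S)^2.$$
If $|S|>d$, then at least half of the subsets of $S$ have size greater than $d/2$. Thus $\frac12\|f^{>d}\|^2\le\mathbf E\|F^{>d/2}\|^2$, and (2) applies. □

For a light $\phi$ and $d\ge k$, define a positive semidefinite matrix by
$$B(S,S')=\mathbf E[\chi_SN_\phi\chi_{S'}]\qquad(|S|,|S'|\le d).$$
We view $B$ as an operator on the functions of degree at most $d$, and put
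$$U=\big\langle1,\ \lambda B(I+\lambda B)^{-1}1\big\rangle\qquad(\lambda>0).$$

**Proposition 5.5** (Low-degree Bounds). *If $\phi$ is light, then $\|B\|\le2^{k+d}\Lambda^k$ and*
$$\frac{\lambda}{1+\lambda}\,\mathbf P[\phi]\le U\le\big(1+\lambda K9^k\tau(d-k)\big)\,\mathbf P[\phi].$$

*Proof.* Write $N=N_\phi$, and let $f$ be the indicator of $\phi$. Minimizing a quadratic form gives
$$U=1-\langle1,(I+\lambda B)^{-1}1\rangle=\min_{\deg g\le d}\mathbf E\big[(1-g)^2+\lambda Ng^2\big].\tag{3}$$
The integrand is pointwise at least $\lambda N/(1+\lambda N)\ge\lambda f/(1+\lambda)$. This proves the lower bound.

For the upper bound, take $g=1-f^{\le d}$. Then $\mathbf E[(1-g)^2]\le\|f\|^2=\mathbf P[\phi]$. Fix $T\in\phi$ with variable set $V$. Since $f|_T=1$, we have $g|_T=f^{>d}|_T$. Expanding in the variables of $V$ gives
$$f^{>d}|_T=\sum_{J\subseteq V}\chi_J(T)\sum_Ap(A)\chi_J(A)\,(f|_A)^{>d-|J|},$$
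where $A$ ranges over the assignments to $V$. Now $\mathbf E|\chi_v|=2\sqrt{p_v(1-p_v)}$ and $|\chi_v|\le1/\sqrt{p_v(1-p_v)}$. So the absolute values of the coefficients sum to at most $\sum_J2^{|J|}\le3^k$. Each $f|_A$ is a $k$-DNF, and Lemma 5.4 gives $\|g|_T\|^2\le9^k\tau(d-k)$. By Lemma 5.1(a),
$$\mathbf E[Ng^2]=\sum_{T\in\phi}p(T)\|g|_T\|^2\le K9^k\tau(d-k)\,\mathbf P[\phi].$$
Substituting into (3) proves the upper bound.

For the norm, let $g$ be any function of degree at most $d$. For $T$ and $V$ as above, write $g=\sum_{J\subseteq V}\chi_Jg_J$, where $g_J$ does not depend on $V$. Then $\|g_J\|^2\le\sum_{S\supseteq J}\hat g(S)^2$ and $\|g|_T\|^2\le2^k\sum_J\chi_J(T)^2\|g_J\|^2$. Sum over $T$, grouping the terms by the assignment $A$ that they give to $J$:
$$\mathbf E[Ng^2]\le2^k\sum_S\hat g(S)^2\sum_{J\subseteq S}\ \sum_{A\text{ on }J}p(A)\chi_J(A)^2\ell_\phi(A)\le2^{k+d}\Lambda^k\|g\|^2.$$
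The last step uses $\ell_\phi(A)\le\Lambda^k$ and $\mathbf E[\chi_J^2]=1$. □

## 6. Illustration

In Example 3.2, the variables $r_0$ and $t_0$ have load $n/2$, and the other variables have load $n^{-2}$. For large $n$, pruning returns $r_0\vee t_0$. Its probability exceeds the true one by a factor of at most $1/(1-2^{-n})$, compared with at least $n/8$ for the unpruned dissociations.

To see the effect of the degree, take $\phi=x_1\vee\dots\vee x_n$ with $p_v=1/n$, and let $n\to\infty$. On symmetric functions, $B$ becomes tridiagonal, with entries $j+1$ on the diagonal and $\sqrt{j+1}$ next to it, for $j\ge0$. For $\lambda=10$ and $d=0,\dots,4$, the values of $U$ are $0.91$, $0.84$, $0.76$, $0.67$ and $0.61$. They decrease to $0.59$, which lies between $\frac{10}{11}\mathbf P[\phi]\approx0.57$ and $\mathbf P[\phi]\approx0.63$.

For the dichotomy, compare $R(x)S(x,y)\vee S(x,y)T(x)$ with $R(x)S(x,y)\vee S(x,y)T(y)$. In the first query, interacting tuples always share the value of $x$, and a product over $x$ gives an exact plan. In the second, the chain $R(a),S(a,b),T(b),S(a',b),R(a'),\dots$ carries dependence arbitrarily far from any element. Appendix A shows that such chains force case (b).

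## Appendix A. Databases That Plans Cannot Distinguish

We use Hella's bijective game [22] in the following form.

**Definition A.1** (Equivalence). *Databases $D,D'$ are* $w$-equivalent *iff there is a nonempty family $\mathcal I$ of partial injections between their domains, each defined on at most $w$ elements, such that:*

*(i) $\mathcal I$ is closed under restriction, and its members preserve tuple probabilities;*

*(ii) for each $\pi\in\mathcal I$ defined on fewer than $w$ elements, some bijection $h$ between the domains satisfies $\pi\cup\{a\mapsto h(a)\}\in\mathcal I$ for all $a$.*

A plan of width at most $w$ takes the same value at valuations that correspond under some $\pi\in\mathcal I$. This follows by induction on the plan. For an aggregate over $x$, restrict $\pi$ to the values of the other free variables. Then (ii) shows that the same multiset is aggregated in both databases. The argument allows arbitrary pointwise functions and aggregates.

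Call $Q$ *hard* if, for every $w\ge1$, there are $w$-equivalent databases with
$$|\mathbf P_D[Q]-\mathbf P_{D'}[Q]|\ge2^{-O(w)}.$$
Equivalent databases have equal domain sizes, so a hard query obeys the lower bound of Theorem 4.3.

In the rest of this appendix, all tuples are *simple*, i.e. they have pairwise distinct entries. An *instance* is a finite set of tuples. It is *connected* if it cannot be split into two nonempty parts with no common element. A UCQ $C$ is *local* if each of its conjunctive queries is connected.

A *match* is an inclusion-minimal instance that satisfies $C$. Matches of a local UCQ are connected and have at most $k$ tuples. Being a match does not depend on any surrounding instance. An instance is *linked* if it is a union of matches that form a connected family under the relation of sharing a tuple.

**Proposition A.2** (Hardness). *Let $C$ be a local UCQ without nullary symbols. If some linked instance contains two tuples of the same relation with no common element, then $C$ is hard.*

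*Proof.* **Step 1: a gadget that transmits dependence.** Take $k+1$ disjoint copies of the given instance, and identify the second distinguished tuple of each copy with the first of the next. The result is a linked instance $L$ with end tuples $t,t'$. Only consecutive copies share elements. Hence no connected set of at most $k$ tuples meets both an element of $t$ and an element of $t'$.

Give each tuple $u$ an indeterminate $X_u$, and write
$$Y=\sum_{W\subseteq L,\ W\not\models C}\ \prod_{u\in W}X_u=Y_{00}+Y_{10}X_t+Y_{01}X_{t'}+Y_{11}X_tX_{t'}.$$
We claim that $Y_{00}Y_{11}\ne Y_{10}Y_{01}$ (cf. [14, Lemma 1.2]). Otherwise
$$Y_{00}Y=(Y_{00}+Y_{10}X_t)(Y_{00}+Y_{01}X_{t'}),$$
so no irreducible factor of $Y$ contains both $X_t$ and $X_{t'}$. As $Y$ is multilinear with constant term 1, it then factors over a partition of $L$ that separates $t$ from $t'$. Comparing coefficients shows that a subset fails $C$ iff both of its parts do. Every match therefore lies in one part, which contradicts that $L$ is linked.

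Interpret $X_u$ as the odds $p_u/(1-p_u)$. By the claim, we can give $L\setminus\{t,t'\}$ rational probabilities in $(0,1)$ such that the $2\times2$ matrix of the probabilities of $\neg C$, given the truth values of $t,t'$, is nonsingular. Call this database the *tube*. The entry lists of $t$ and $t'$ are its left and right *ports*.

**Step 2: a partition function.** A *context* is an instance together with one port. A *fragment* is a nonempty context of at most $k$ tuples that is connected through elements outside the port. The *profile* of a context is the set of isomorphism types of the fragments that it contains, with the port held fixed. There are finitely many profiles. Gluing contexts along their ports takes the union of their profiles.

The profile determines whether $C$ holds. Indeed, a match splits into fragments that share only port elements. Embeddings of these fragments into another context combine to a homomorphism, and homomorphisms preserve $C$. Möbius inversion on the poset of profiles thus gives integers $\alpha_s$ such that every context $W$ satisfies
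$$[W\not\models C]=\sum_s\alpha_s\,[\operatorname{profile}(W)\subseteq s].\tag{4}$$
Let $\mathcal S$ be the set of profiles with $\alpha_s\ne0$.

Given a simple bipartite graph, create a port for each vertex and a tube for each edge. Attach any further one-port gadgets at the vertices. Sample all gadgets independently and take their union. This is a tuple-independent database: a tuple within a port that occurs in several gadgets has probability $1-\prod_i(1-p_i)$.

By Step 1, a match meets at most one port, so it lies in the gadgets incident with a single vertex. Applying (4) at each vertex and taking expectations gives
$$\mathbf P[\neg C]=\sum_{(s_v)\in\mathcal S^{V}}\ \prod_{v}\Big(\alpha_{s_v}\prod_{H\text{ at }v}\mathbf P[\operatorname{profile}(H)\subseteq s_v]\Big)\prod_{uv}M(s_u,s_v).\tag{5}$$
Here $V$ is the vertex set, $H$ ranges over the one-port gadgets, and $uv$ ranges over the edges. The entry $M(s,r)$ is the probability that the profiles of a tube at its two ports are contained in $s$ and $r$, respectively.

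All entries of $M$ are positive, because the tube may be empty. Apply (5) to a single edge, with $t$ and $t'$ each attached as a certain tuple or omitted. The nonsingular matrix of Step 1 then factors through $M$. So $M$ has rank at least 2 on $\mathcal S\times\mathcal S$.

**Step 3: isolating two profiles.** Let $H$ be a context that contains a subcontext of every profile. Regard
$$F_s=\mathbf P[\operatorname{profile}(H)\subseteq s]$$
as a polynomial in the probabilities of the tuples of $H$. These polynomials are multilinear and have constant term 1. They are distinct, as evaluation at 0/1 points shows.

Each $F_s$ is thus a product of distinct irreducible polynomials with constant term 1. Let $\mathbf u_s$ be the 0/1 vector that records its factors. These vectors are distinct, so each is a vertex of the polytope $\operatorname{conv}\{\mathbf u_s:s\in\mathcal S\}$.

There are edges $\mathbf u_s\mathbf u_{s'}$ and $\mathbf u_r\mathbf u_{r'}$ of this polytope with
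$$\beta:=\frac{M(s,r)M(s',r')}{M(s,r')M(s',r)}\ne1.$$
Otherwise, multiplying along paths in the connected graph of the polytope would make all such ratios equal to 1, and $M$ would have rank 1.

Fix rational probabilities in $(0,1)$ for $H$ at which products of at most four of the polynomials agree only if they agree identically. Suppose a product of $j\in\{2,4\}$ of them equals $F_s^{j-1}F_{s'}$. Then the average of their vectors lies on the edge $\mathbf u_s\mathbf u_{s'}$. An edge is a face, so the factors must be $j-1$ copies of $F_s$ and one of $F_{s'}$. The same holds for $r,r'$.

**Step 4: two databases with different probabilities.** Take a cubic expander $G$ with edge set $E$ and $n=O(w)$ vertices, where $n>6w/h$. Deleting at most $3w$ edges leaves a *large* component, with more than $n/2$ vertices. Let $E(v)$ be the set of edges at $v$. For $z\in\mathbb F_2^E$, put $\partial z(v)=\sum_{e\in E(v)}z_e$.

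Let $b_0$ be the zero function on the vertices of $G$, and let $b_1$ be the indicator of one vertex. For $i\in\{0,1\}$, define a bipartite graph $G_i$ as follows.

- For each edge $e$ there is a *class* of two left vertices $(e,a)$, with $a\in\mathbb F_2$.
- For each vertex $v$ there is a class of four right vertices $(v,y)$, with $y\in\mathbb F_2^{E(v)}$ and $\sum_ey_e=b_i(v)$.
- The vertices $(e,a)$ and $(v,y)$ are adjacent iff $e\in E(v)$ and $y_e\ne a$.

Left vertices have degree 4 and right vertices have degree 3. Build a database $D_i$ from $G_i$ as in Step 2, attaching $m_\kappa$ copies of $H$ to each vertex of class $\kappa$. Group the summands of (5) by the values $\xi_\kappa=\prod_{v\in\kappa}F_{s_v}$:
$$\mathbf P_{D_i}[\neg C]=\sum_{\xi}c_i(\xi)\prod_\kappa\xi_\kappa^{m_\kappa}.\tag{6}$$

Take $\xi_\kappa=F_sF_{s'}$ on the left and $\xi_\kappa=F_r^3F_{r'}$ on the right. By Step 3, the contributing summands correspond to marking one vertex in each class, namely the one with the primed profile. Since degrees are constant on each side, such a summand equals $\gamma\beta^j$. Here $j$ counts the edges between marked vertices, and $\gamma\ne0$ depends on neither the marks nor $i$.

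Let $z\in\mathbb F_2^E$ record the left marks. Summing over the right marks gives
$$c_i(\xi)=\gamma\sum_z\prod_v\frac{(1+\beta)^3+(-1)^{b_i(v)+\partial z(v)}(1-\beta)^3}{2}=\gamma\,2^{|E|-n}\big((1+\beta)^{3n}+(-1)^i(1-\beta)^{3n}\big).$$
For the second equality, expand the product. The sum over $z$ vanishes unless no edge leaves the set of vertices that take the second summand. As $G$ is connected, this set is empty or contains all vertices.

Thus $c_0(\xi)\ne c_1(\xi)$. Each $\xi_\kappa$ has at most $|\mathcal S|^4$ possible values, and a tensor product of Vandermonde matrices with distinct nodes is invertible. So the two probabilities in (6) differ for some choice of $0\le m_\kappa<|\mathcal S|^4$. Both databases consist of $O(w)$ copies of two fixed gadgets with rational probabilities. The two probabilities therefore have a common denominator $2^{O(w)}$, and differ by at least $2^{-O(w)}$.

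**Step 5: the databases are equivalent.** Give each domain element an *anchor* in $G$. The elements of a port and of its copies of $H$ are anchored at the edge or vertex that names its class. The inner elements of a tube have the anchor of its right port.

Each $z\in\mathbb F_2^E$ defines a *shift*
$$(e,a)\mapsto(e,a+z_e),\qquad(v,y)\mapsto(v,y+z|_{E(v)}).$$
Call $v$ *bad* if $\partial z(v)\ne b_1(v)$. The shift induces an isomorphism between the parts of $D_0$ and $D_1$ that are not anchored at bad vertices.

For a set $X$ of at most $w$ elements, let $E(X)$ consist of the edges that are anchors of $X$ or are incident with vertex anchors of $X$. Then $|E(X)|\le3w$. Let $\mathcal I$ contain the restriction to $X$ of every shift that has exactly one bad vertex, lying in the large component of $G-E(X)$. Vertex anchors of $X$ are isolated in that graph, so they are not bad. The family contains the empty map, by taking $z=0$, and it satisfies Definition A.1(i).

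For (ii), take such a shift with $|X|<w$, and let $\kappa$ be any anchor. Delete also the edges that $\kappa$ would add to $E(X)$. The new large component lies inside the old one. Choose a path in $G-E(X)$ from the bad vertex into the new large component, and add its edges to $z$. This moves the bad vertex to the end of the path and does not change the shift on $X$. Use the resulting shift on all elements anchored at $\kappa$. Doing so for every $\kappa$ gives the required bijection. □

## Appendix B. Proofs of Main Theorems

We first explain how plans handle terms. Let $a$ be the largest arity in $Q$. Represent a set of at most $j$ literals by the lists that enumerate it. Fixing the signs and relation symbols along a list leaves at most $aj$ domain variables. A table indexed by such sets is thus a family of $2^{O(j)}$ plans.

Distinctness, consistency and containment are Boolean combinations of equalities. A tuple is uncertain iff $p(1-p)>0$. A sum over sets of size $i$ is the sum over lists divided by $i!$. A product of nonnegative factors over these sets is the $i!$-th root of the product over lists.

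To test whether $T$ belongs to the lineage, count the valuations of the $\gamma_i$ that are not already false and whose uncertain literals are exactly $T$. Loads are sums, and heaviness is a comparison. Hence $p(T)$ and $[T\in\phi^*]$ are computed by plans whose width and size depend only on $Q$.

Given $0<\delta\le1/2$, take $\Lambda=2^{k+3}m$, where the integer $m$ is a large enough constant multiple of $k^2+\ln(1/\delta)$. Since $k\ln m\le m/2+k\ln(2k)$, we have $\ln K\le O(k^2)+m/2$. Therefore
$$\theta\le\delta,\qquad\log K=O\big(k^2+\log(1/\delta)\big).\tag{7}$$

*Proof of Theorem 4.1.* Prune the lineage $\phi$ with $\delta=1/2$, and put
$$e^u=1-\prod_{T\in\phi^*}(1-p(T)),\qquad e^l=\frac{e^u}{2K}.$$
The value $e^u$ is the probability of the full dissociation of the positive expression $\phi^*$. It is an upper bound by the disjunctive dissociation theorem of [1]. Lemma 5.1(a) and Prop. 5.3 give
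$$\mathbf P[\phi]\le\mathbf P[\phi^*]\le e^u\le\mathbf E[N_{\phi^*}]\le K\,\mathbf P[\phi^*]\le2K\,\mathbf P[\phi],$$
and $K=2^{O(k^2)}$ by (7). In every round, only subsets of original terms have positive load. There are at most $2^k|\phi|$ of them. □

*Proof of Theorem 4.2.* Choose a rational $\delta\in[\varepsilon/20,\varepsilon/10]$, prune as in (7), and put $\lambda=1/\delta$. By (7), some $d=O(k(k^2+\log(1/\varepsilon)))$ with $d\ge k$ satisfies $\lambda K9^k\tau(d-k)\le\delta$. Form $B$ and $U$ for $\phi^*$. Prop. 5.5 gives
$$(1-\delta)\,\mathbf P[\phi^*]\le U\le(1+\delta)\,\mathbf P[\phi^*].$$

We replace the inverse by a fixed number of multiplications. Put
$$\Gamma=1+\lambda2^{k+d}\Lambda^k,\qquad R=I-\frac{I+\lambda B}{\Gamma},\qquad t=\lceil\Gamma\ln(1/\delta)\rceil,$$
$$\tilde U=\frac\lambda\Gamma\sum_{i<t}\langle1,BR^i1\rangle=\big\langle1,\ \lambda B(I+\lambda B)^{-1}(I-R^t)1\big\rangle.$$
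By Prop. 5.5, the eigenvalues of $R$ lie in $[0,1-1/\Gamma]$. Diagonalizing $B$ shows that $(1-\delta)U\le\tilde U\le U$. Together with Prop. 5.3, this gives
$$e^l:=\frac{1-\delta}{1+\delta}\,\tilde U\ \le\ \mathbf P_D[Q]\ \le\ \frac{\tilde U}{(1-\delta)^2}=:e^u.$$
The ratio is $(1+\delta)/(1-\delta)^3\le1+\varepsilon$.

It remains to express $\tilde U$ as a plan. We have $B(S,S')=\sum_{T\in\phi^*}\mathbf E[\chi_S\,[T]\,\chi_{S'}]$. By independence, each expectation is a product over at most $2d+k$ distinct tuples. Each factor is a fixed arithmetic expression in one tuple probability, selected by equality tests. Multiplication by $B$ is a join followed by a sum over $S'$.

The width is therefore $a(2d+k)+O(1)=O(\log(1/\varepsilon))$, and the size is $t\,2^{O(d)}=(1/\varepsilon)^{O(1)}$. No parameter depends on $D$. □

*Proof of Theorem 4.3.* A hard query has no exact plan, and Theorem 4.2 supplies the upper bound in (b). It suffices to show that every UCQ has an exact plan or is hard.

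Split each relation according to the equality pattern of its entries, and delete repeated columns. All tuples are now simple. The query is still preserved by homomorphisms and has minimal models of bounded size, so it is still a UCQ. Exact plans and equivalent pairs translate back to the original vocabulary. We argue by induction on the largest arity, allowing nullary symbols.

*Inclusion–exclusion.* The query $Q$ is a Boolean combination of connected conjunctive queries. Expand its indicator as a multilinear polynomial in the indicators of their negations, and collect equivalent products. This gives
$$[Q]=\sum_ja_j\,[\neg C_j],$$
where $a_j\ne0$ and the $C_j$ are pairwise inequivalent local UCQs. If all $C_j$ have exact plans, then so does $Q$.

If some $C_j$ is hard, then so is $Q$. To see this, note that the functions $h_j(W)=[W\not\models C_j]$ are distinct multiplicative functions on the monoid of instances under disjoint union, with $h_j(\emptyset)=1$. (Nullary tuples are merged in a disjoint union.) By Dedekind's lemma these functions are linearly independent. Moreover,
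$$\mathbf P_{D\sqcup W}[Q]=\sum_ja_jh_j(W)\,\mathbf P_D[\neg C_j].$$
Each $\mathbf P_D[\neg C_j]$ is thus a fixed linear combination of values $\mathbf P_{D\sqcup W}[Q]$, for finitely many fixed $W$. Adding $W$ to both databases preserves equivalence, so hardness transfers. We may therefore assume that the query is a local UCQ $C$.

*Independent union.* Join two relation symbols if they occur in a common match, and discard symbols that occur in no match. The probability of $\neg C$ is a product over the components of this graph. Exact plans for the components multiply. Hardness of one component transfers to $C$, by leaving the other relations empty. So assume that there is one component. If it contains a nullary symbol, then that tuple is the only match, and an exact plan is immediate. This also starts the induction.

*Separating positions.* Call a position of a symbol $R$ *separating* if, for every linked instance and every $R$-tuple in it, the entry at that position occurs in all tuples of the instance.

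Two tuples $t,t'$ of a match have the same set of separating entries. Indeed, a separating entry $x$ of $t$ occurs in $t'$. Suppose its position in $t'$ were not separating. We could then attach at $t'$ a linked instance, with all other elements fresh, in which some tuple omits $x$. The union would be linked and contain $t$, a contradiction.

All symbols therefore have the same number $q$ of separating positions.

*The case $q\ge1$.* For each set $Z$ of $q$ elements, let $D_Z$ consist of the tuples whose separating entries form $Z$. Every match lies within one $D_Z$, so
$$\mathbf P_D[\neg C]=\Big(\prod_{z_1,\dots,z_q\text{ distinct}}\mathbf P_{D_{\{z_1,\dots,z_q\}}}[\neg C]\Big)^{1/q!}.\tag{8}$$
Delete $z_1,\dots,z_q$ from the tuples, and record their positions in the relation symbols. This turns $C$ into a UCQ $C'$ of smaller arity, to which the induction hypothesis applies.

If $C'$ has an exact plan, restrict its aggregates to the elements outside $Z$ and substitute it into (8). If $C'$ is hard, insert $q$ fresh elements into both databases of each equivalent pair. Extending the maps by the identity on these elements preserves equivalence, so $C$ is hard.

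*The case $q=0$.* Fix an $R$-tuple $t$ in a match. Suppose we have a linked instance containing $t$ and an $R$-tuple $t'$ that shares an element $x$ with $t$. Initially $t'=t$.

The position of $x$ in $t'$ is not separating. We can therefore attach at $t'$ an otherwise fresh linked instance with a tuple that omits $x$. Starting from that tuple, attach otherwise fresh matches along a path in the graph of symbols, until an $R$-tuple $t''$ is reached. The instance remains linked. The elements that $t''$ shares with $t$ all lie in $t'$ and exclude $x$.

Repeating this step yields an $R$-tuple with no element in common with $t$. By Prop. A.2, $C$ is hard. □

## Appendix C. Nomenclature

| Symbol | Meaning |
|---|---|
| $Q,\ C,\ D$ | query, local UCQ, probabilistic database |
| $e^l,\ e^u,\ w$ | lower plan, upper plan, width |
| $\phi,\ \phi^*$ | $k$-DNF and its pruned form |
| $p(T),\ \ell_\phi(A),\ N_\phi$ | probability of a term, load, number of true terms |
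| $\Lambda,\ K,\ \eta,\ \theta$ | pruning threshold and derived constants |
| $\chi_S,\ d,\ \tau(d)$ | Fourier basis, degree, tail bound |
| $B,\ \lambda,\ U$ | low-degree matrix, penalty, least-squares value |
| $\mathcal S,\ \alpha_s,\ M,\ F_s$ | profiles, their coefficients, tube matrix, gadget weights |
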